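# Martingale duality for Hamilton-Jacobi equations with quasiconvex data and radially concave Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Volle solved $u_t+H(Du,u)=0$ with quasiconvex initial data by a level sum, or dually by a sum of quasiconvex conjugates, when $H$ is sublinear in the gradient. We extend this to every continuous $H$ on $\mathbb R^n\times\mathbb R$ which is nondecreasing in $u$ and concave along rays in the gradient variable. For lower semicontinuous quasiconvex data with values in $]-\infty,+\infty]$, the least viscosity supersolution is the conjugate of the value of a minimization problem over finite martingales. It is a continuous solution if the data are uniformly continuous, or if they are continuous and $H$ is uniformly Lipschitz or sublinear in the gradient. For $n\ge2$, concavity along rays cannot be weakened. If moreover $H$ is affine on no unbounded interval of a ray, constant martingales suffice for all data exactly when $H$ is concave in the gradient.

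## 1. Introduction

Explicit solutions of the Cauchy problem

$$u_t+H(Du,u)=0\quad\text{on } Q:=\,]0,+\infty[\,\times\mathbb R^n,\qquad u(0,\cdot)=g,\tag{1.1}$$

often come from a conjugation which turns the evolution into an addition. When $g$ is convex and $H$ does not depend on $u$, the Legendre-Fenchel conjugation gives Hopf's formula ([2]). When $g$ is quasiconvex, one uses the support function $g^c(y,r)$ of the level set $\{g<r\}$, and a reverse conjugation $\gamma$. Volle ([13], Theorem 5.5) considered a continuous Hamiltonian $H(y,r)$, nondecreasing in $r$ and sublinear in $y$, and a continuous quasiconvex $g$ with $H^\gamma(0)\le\inf g$. Extending a result of Barron, Jensen and Liu ([3]), he proved that the level sum of $g$ and $H^\gamma(\cdot/t)$ is a quasiconvex viscosity solution of (1.1). By his duality theorem ([13], Theorem 4.2, developed in Theorem 4.5), this solution is

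$$u(t,\cdot)=(g^c+tH)^\gamma.\tag{1.2}$$

Formulas of type (1.2) do not require convexity of $H$ ([4]). Alvarez, Barron and Ishii ([1]) showed that they give the least supersolution for lower semicontinuous (l.s.c.) data, and Penot and Volle ([11]) weakened the finiteness and continuity assumptions. To our knowledge, all these results on quasiconvex data keep $H$ positively homogeneous in the gradient. This makes each level set move independently of the others.

In this paper we remove homogeneity from Volle's Theorem 5.5 and from its dual form (1.2). We keep $H$ finite, continuous and nondecreasing in $r$, and assume only that $\lambda\mapsto H(\lambda y,r)$ is concave on $[0,+\infty[$. The level sets then interact, so the level $r$ in (1.2) has to move in time, while the direction $y$ becomes a martingale. We prove that the resulting dual problem has no gap: it gives the least supersolution for every l.s.c. quasiconvex $g>-\infty$, without any growth condition (Theorem 4.1). Proposition 4.2 gives conditions for continuity and uniqueness. Formula (1.2) and Volle's theorem are recovered in Corollary 4.3.

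We then ask, for $n\ge2$, when the direction can be kept constant, as it is in (1.2). This forces $H(\cdot,r)$ to be concave near every $p\ne0$ such that it is not affine on $\{\lambda p:\lambda\ge1\}$ (Theorem 5.3). In particular, among the above Hamiltonians which vanish at $y=0$ and are analytic for $y\neq0$, only the homogeneous and the concave ones admit such a formula (Corollary 5.4). Finally, for $n\ge 2$, no formula based on the conjugation $\gamma$ can cover a larger class of Hamiltonians than ours (Proposition 6.1).

The use of martingales to handle a convexity constraint in a Hamilton-Jacobi equation is borrowed from games with incomplete information, in particular from Cardaliaguet and Rainer ([5]). Majorizing a Hamiltonian by convex ones is familiar from differential games ([8]). Kagaya, Liu and Mitake ([10]) proved preservation of quasiconvexity under a related concavity assumption; our contribution is the representation of the solution. Chen and Mourrat ([6]) recently found a variational formula in another nonconvex situation, with a bilinear Hamiltonian and separable data. Theorem 5.3 is close in spirit to Roos's comparison of viscosity and variational solutions ([12]).

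## 2. Definitions, notations

The support function of $A\subset\mathbb R^n$ is denoted by $i_A^*$, with $i_\emptyset^*=-\infty$. For $f,g:\mathbb R^n\to\bar{\mathbb R}$ and $\varphi:\mathbb R^n\times\mathbb R\to\bar{\mathbb R}$ we write

$$f^c(y,r)=i^*_{\{f<r\}}(y),\qquad (f\triangle g)(x)=\inf_z f(z)\vee g(x-z),$$

$$\varphi^\gamma(x)=\sup\{r\in\mathbb R:\ \langle x,y\rangle>\varphi(y,r)\text{ for some }y\}.$$

We use the following facts from [13] (Proposition 3.3 and Theorems 3.4, 3.5, 4.2).

* **(F1)** $f^c\le\varphi$ iff $f\ge\varphi^\gamma$.
* **(F2)** Every $\varphi^\gamma$ is l.s.c. quasiconvex, and $f^{c\gamma}=f$ if $f$ is l.s.c. quasiconvex.
* **(F3)** $\varphi^{\gamma c}=\varphi$ if $\varphi$ is finite, continuous, sublinear in $y$ and nondecreasing in $r$.
* **(F4)** $f\triangle g=(f^c+g^c)^\gamma$ if $f,g$ are l.s.c. quasiconvex and $f^c$ is finite.

For a function $v$ of $(t,x)$, we write $v^c(t,y,r)$ for the conjugate of $v(t,\cdot)$.

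Throughout, $H:\mathbb R^n\times\mathbb R\to\mathbb R$ is continuous and nondecreasing in its last variable. It is *radially concave* if $\lambda\mapsto H(\lambda y,r)$ is concave on $[0,+\infty[$ for all $(y,r)$. This holds if $H$ is positively homogeneous of degree one (p.h.) or concave in $y$, and it is stable under sums and finite minima. Examples are $|y|^\alpha$ with $0<\alpha\le1$, $\log(1+|y|)$ and $|y|-|y|^2$.

Solutions are understood in the viscosity sense ([7], [9]). A *supersolution* of (1.1) is a l.s.c. function $v:[0,+\infty[\,\times\mathbb R^n\to\,]-\infty,+\infty]$ such that $v(0,\cdot)\ge g$ and

$$\phi_t+H(D\phi,v)\ge0$$

at every point of $Q$ where $v$ is finite and $v-\phi$ has a local minimum, $\phi$ being $C^1$. A *subsolution* on an open subset of $Q$ is a real upper semicontinuous (u.s.c.) function satisfying the opposite inequality at local maxima. A *continuous solution* is a real continuous supersolution which equals $g$ at $t=0$ and is a subsolution on $Q$. The l.s.c. and u.s.c. envelopes of $v$ in $(t,x)$ are denoted by $v_*$ and $v^*$.

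## 3. A dual problem for radially concave Hamiltonians

In Sections 3 to 5, $H$ is radially concave and $g:\mathbb R^n\to\,]-\infty,+\infty]$ is l.s.c. quasiconvex. Let $\Omega=\{(r,\rho)\in\mathbb R^2:\rho>H(0,r)\}$, and define on $\mathbb R^n\times\Omega$

$$K(y,r,\rho)=\sup_{\lambda>0}\frac{H(\lambda y,r)-\rho}{\lambda}.\tag{3.1}$$

**Lemma 3.1.** *The function $K$ is finite and continuous. It is p.h. in $y$, nondecreasing in $r$, and convex and nonincreasing in $\rho$. Moreover*

$$H(y,r)=\inf_{\rho>H(0,r)}\big(\rho+K(y,r,\rho)\big).\tag{3.2}$$

*Proof.* Let $k_\lambda$ be the quotient in (3.1), and let $d=\rho-H(0,r)>0$. By radial concavity $k_\lambda+d/\lambda$ is nonincreasing in $\lambda$, so $k_\lambda\le k_\Lambda+d/\Lambda$ for $\lambda\ge\Lambda$. Also $k_\lambda\to-\infty$ as $\lambda\to0$, uniformly on compact subsets of $\mathbb R^n\times\Omega$. Thus $K$ is the locally uniform limit, as $\Lambda\to\infty$, of the continuous functions $\max_{1/\Lambda\le\lambda\le\Lambda}k_\lambda$. Homogeneity, monotonicity and convexity are read off (3.1).

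Taking $\lambda=1$ gives $\le$ in (3.2). Conversely, let $a$ be a supergradient of $\lambda\mapsto H(\lambda y,r)$ at $1$, so that $H(\lambda y,r)\le H(y,r)-a+a\lambda$ for $\lambda\ge0$. Every $\rho>H(y,r)-a$ then satisfies $\rho>H(0,r)$ and $K(y,r,\rho)\le a$. This gives $\ge$. □

A *plan* of duration $t>0$ issued from $(y,r)$ consists of a finite probability space without null points, a filtration $(\mathcal F_s)_{0\le s\le t}$, an $\mathbb R^n$-valued martingale $Y$ with mean $y$, and a continuous real process $R$ with $R_0=r$. We require that, for some deterministic subdivision $0=s_0<\dots<s_N=t$ and every $k<N$:

* $\mathcal F_s$ and $Y_s$ do not depend on $s\in[s_k,s_{k+1}[$;
* on $[s_k,s_{k+1}]$, the process $R$ is affine with an $\mathcal F_{s_k}$-measurable slope $\rho_k$, and $(R_s,\rho_k)\in\Omega$.

A plan is thus a finite tree. We set $\Phi(0,y,r)=g^c(y,r)$ and, for $t>0$,

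$$\Phi(t,y,r)=\inf\ \mathbb E\Big[g^c(Y_t,R_t)+\int_0^tK(Y_s,R_s,\dot R_s)\,ds\Big],\tag{3.3}$$

the infimum being over the plans of duration $t$ issued from $(y,r)$. The expectation is called the *cost* of the plan. By convention it is $+\infty$ as soon as one of its terms is $+\infty$, and $\inf\emptyset=+\infty$. Our candidate for solving (1.1) is $u(t,\cdot)=\Phi(t,\cdot,\cdot)^\gamma$, that is

$$u(t,x)=\sup\{r\in\mathbb R:\ \langle x,y\rangle>\Phi(t,y,r)\text{ for some }y\}.\tag{3.4}$$

**Lemma 3.2.** *Let $t\ge0$ and $\tau>0$.*

*a) $\Phi(t,y,\cdot)$ is nondecreasing.*

*b) For each $r$, the set $\{(y,\alpha)\in\mathbb R^n\times\mathbb R:\Phi(t,y,r)<\alpha\}$ is convex.*

*c) If $(r+\rho s,\rho)\in\Omega$ for $0\le s\le\tau$, then*

$$\Phi(t+\tau,y,r)\le\Phi(t,y,r+\rho\tau)+\int_0^\tau K(y,r+\rho s,\rho)\,ds.$$

*Proof.* For $t=0$, a) and b) are properties of $g^c$, and c) follows from a one-step plan. Let $t>0$.

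For a), subtracting a positive constant from $R$ gives a plan whose cost is not larger. For b), take two plans and a common subdivision, and choose between them at time $0$ with probabilities $\theta$ and $1-\theta$. This averages the means and the costs. For c), precede a plan issued from $(y,r+\rho\tau)$ by a deterministic step of length $\tau$ with $Y=y$ and $\dot R=\rho$. □

The conjugate of any supersolution satisfies the same inequality c).

**Lemma 3.3.** *Let $v$ be a supersolution, $t_0\ge0$, $\tau>0$, and assume that $(r+\rho s,\rho)\in\Omega$ for $0\le s\le\tau$. Then*

$$v^c(t_0+\tau,y,r)\le v^c(t_0,y,r+\rho\tau)+\int_0^\tau K(y,r+\rho s,\rho)\,ds.$$

*Proof.* Put $t_1=t_0+\tau$ and $R(t)=r+\rho(t_1-t)$. Choose $t_2>t_1$ such that $(R(t),\rho)\in\Omega$ on $[t_0,t_2]$. Let $\alpha\ge v^c(t_0,y,R(t_0))$ be real, and set

$$S(t)=\alpha+\int_{t_0}^tK(y,R(s),\rho)\,ds.$$

We must exclude the existence of $\bar x$ with $v(t_1,\bar x)<r$ and $\eta:=\langle\bar x,y\rangle-S(t_1)>0$.

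Given such a point, take a nondecreasing $C^1$ function $\chi$ equal to $0$ on $]-\infty,0]$ and to $1$ on $[\eta,+\infty[$. For $\delta,\varepsilon>0$ define on $[t_0,t_2[\,\times\mathbb R^n$

$$w=e^{v-R(t)},\qquad\psi=\chi\big(\langle x,y\rangle-S(t)\big)-\frac{\delta}{t_2-t}-\varepsilon\sqrt{1+|x|^2}.$$

The choice of $\alpha$ gives $w(t_0,x)\ge1$ when $\langle x,y\rangle>\alpha$. Hence $w-\psi>0$ at $t=t_0$. Since $w(t_1,\bar x)<1$, we can fix $\delta$ so that $(w-\psi)(t_1,\bar x)<0$ for all small $\varepsilon$.

The function $w-\psi$ is l.s.c. and tends to $+\infty$ as $|x|\to\infty$ or $t\to t_2$. It therefore attains a negative minimum $m$ at a point with $t_0<t<t_2$. At that point $0<w<1$, so $v<R$, and $R+\log(\psi+m)$ touches $v$ from below. By monotonicity of $H$ and (3.2),

$$0\le-\rho+\frac{\psi_t}w+H\Big(\frac{D\psi}w,v\Big)\le\frac{\psi_t+K(D\psi,R,\rho)}w.$$

Here $D\psi=\chi'y-\varepsilon\xi$ with $|\xi|\le1$. Since $K$ is p.h., we obtain

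$$\frac{\delta}{(t_2-t_0)^2}\le K(\chi'y-\varepsilon\xi,R,\rho)-K(\chi'y,R,\rho).$$

The arguments of $K$ stay in a fixed compact subset of $\mathbb R^n\times\Omega$. The right-hand side thus tends to $0$ with $\varepsilon$, a contradiction. □

**Proposition 3.4.** *Every supersolution $v$ of (1.1) satisfies $v^c\le\Phi$, and hence $v\ge u$.*

*Proof.* The case $t=0$ is clear. Consider a plan of duration $t$ issued from $(y,r)$, with cost $J<+\infty$. Put $V_k=v^c(t-s_k,Y_{s_k},R_{s_k})$, so that $V_N\le g^c(Y_t,R_t)<+\infty$.

The level $R_{s_{k+1}}$ is $\mathcal F_{s_k}$-measurable, and $v^c$ is a support function in $y$, possibly identically $-\infty$. Lemma 3.3 and Jensen's inequality give

$$V_k\le\mathbb E[V_{k+1}\mid\mathcal F_{s_k}]+\int_{s_k}^{s_{k+1}}K(Y_s,R_s,\dot R_s)\,ds.$$

By descending induction no $V_k$ takes the value $+\infty$, and $v^c(t,y,r)\le\mathbb E V_0\le J$. We conclude by (F1). □

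The converse inequality rests on the next lemma. Observe that $x\mapsto\inf_{x-\tau Z}u(t,\cdot)$ is the level sum of $u(t,\cdot)$ and the function equal to $-\infty$ on $\tau Z$ and to $+\infty$ elsewhere.

**Lemma 3.5.** *Let $Z\subset\mathbb R^n$ be nonempty, compact and convex, $t\ge0$ and $\tau>0$. Assume that $(r+\rho s,\rho)\in\Omega$ and $K(\cdot,r+\rho s,\rho)\le i_Z^*$ for $0\le s\le\tau$. If $u(t,\cdot)>r+\rho\tau$ on $x-\tau Z$, then $u(t+\tau,x)\ge r$.*

*Proof.* Let $\mathcal A$ be the set of affine functions $\langle\cdot,y\rangle-\alpha$ with $\alpha>\Phi(t,y,r+\rho\tau)$. It is convex by Lemma 3.2 b). By Lemma 3.2 a), at each point of $C=x-\tau Z$ some member of $\mathcal A$ is positive. Compactness gives $\ell_1,\dots,\ell_m\in\mathcal A$ with $\max_i\ell_i>0$ on $C$.

The compact convex set $(\ell_1,\dots,\ell_m)(C)$ does not meet the nonpositive orthant of $\mathbb R^m$. Separating these two sets strictly, we find a convex combination $\langle\cdot,y\rangle-\alpha$ of the $\ell_i$ which is positive on $C$. By Lemma 3.2 c),

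$$\langle x,y\rangle>\alpha+\tau i_Z^*(y)\ge\Phi(t+\tau,y,r).\qquad\square$$

Given $m\in\mathbb R$, choose $\rho>\max(0,H(0,m))$ and $M>0$ with $K(y,m,\rho)\le M|y|$ for all $y$. Lemma 3.5, applied to the ball of radius $M$, yields

$$u(t+\tau,x)\ge\min\Big(m,\inf_{|\xi-x|\le M\tau}u(t,\xi)\Big)-\rho\tau\qquad(t,\tau\ge0).\tag{3.5}$$

## 4. The dual formula for the solution

We can now prove our main result.

**Theorem 4.1.** *Let $H$ be continuous, nondecreasing in $r$ and radially concave, and let $g:\mathbb R^n\to\,]-\infty,+\infty]$ be l.s.c. quasiconvex. Then the function $u$ defined by (3.3) and (3.4) is the least supersolution of (1.1). It is quasiconvex in $x$ and satisfies $u(0,\cdot)=g$. Moreover $u^*$ is a subsolution on the open set of points of $Q$ near which $u$ is bounded above.*

*Proof.* Quasiconvexity and the equality $u(0,\cdot)=g$ follow from (F2). The function $g$ is l.s.c. and bounded below on bounded sets. Hence (3.5), with $t=0$ and $m$ arbitrary, gives $u_*>-\infty$ and $u_*(0,\cdot)\ge g$.

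We show that $u_*$ is a supersolution. Let $\phi$ touch $u_*$ from below at $(t_0,x_0)\in Q$, and denote by $r_0,a,p$ the values of $\phi,\phi_t,D\phi$ there. Suppose that $a+H(p,r_0)<0$. By (3.2) there are $\rho>H(0,r_0)$, $b\in\mathbb R$ and $c>0$ with

$$K(p,r_0,\rho)<b,\qquad a+\rho+b=-3c.$$

The sets $Z_M=\{z:|z|\le M,\ \langle z,p\rangle\le b\}$ are nonempty for large $M$, since $b>0$ if $p=0$. Let $|y|=1$. As $M\to\infty$, $i^*_{Z_M}(y)$ increases to $b/|p|$ if $p\neq0$ and $y=p/|p|$, and to $+\infty$ otherwise. In both cases the limit exceeds $K(y,r_0,\rho)$. By compactness, some $Z=Z_M$ satisfies $i_Z^*>K(\cdot,r_0,\rho)$ on the whole unit sphere. By continuity and homogeneity, there is an open interval $I\ni r_0$ such that

$$(r,\rho)\in\Omega\quad\text{and}\quad K(\cdot,r,\rho)\le i_Z^*\qquad\text{for all }r\in I.$$

Uniformly in $z\in Z$,

$$\phi(t_0-\tau,x_0-\tau z)\ge r_0-(a+b)\tau+o(\tau)=r_0+(\rho+3c)\tau+o(\tau).$$

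Fix $\tau\in\,]0,t_0[$ so small that the points $(t_0-\tau,x_0-\tau z)$ lie in an open set on which $u\ge\phi$, that $\phi\ge r_0+(\rho+2c)\tau$ at these points, and that $r_0+c\tau+\rho s\in I$ for $0\le s\le\tau$. For all $(t,x)$ near $(t_0,x_0)$ we then have

$$u(t-\tau,\cdot)>r_0+c\tau+\rho\tau\quad\text{on }x-\tau Z.$$

Lemma 3.5 gives $u(t,x)\ge r_0+c\tau$ near $(t_0,x_0)$. This contradicts $u_*(t_0,x_0)=r_0$.

Thus $u_*$ is a supersolution, and Proposition 3.4 gives $u\le u_*$. Therefore $u=u_*$, and $u$ is the least supersolution by the same proposition.

The last assertion follows from Perron's argument ([9]). Suppose that $\phi$ touches $u^*$ from above at $(t_0,x_0)$ and that $\phi_t+H(D\phi,\phi)>0$ there. For small $\eta$, the function

$$\psi=\phi+|t-t_0|^2+|x-x_0|^2-\eta^2/2$$

satisfies the same strict inequality in the ball of radius $\eta$ about $(t_0,x_0)$. It exceeds $u$ near the boundary of this ball. Replacing $u$ by $\min(u,\psi)$ in the ball gives a supersolution. Since $\psi(t_0,x_0)<u^*(t_0,x_0)$, this supersolution is smaller than $u$ somewhere, which is impossible. □

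Without further assumptions $u$ may be infinite, as happens for $H(y)=-|y|^2$ and $g(x)=|x|^4$. Here are two cases in which it is a solution in the usual sense.

**Proposition 4.2.** *In Theorem 4.1, assume that $g$ is real-valued.*

*a) If $g$ is uniformly continuous, then $u$ is a continuous solution of (1.1).*

*b) If $g$ is continuous and $|H(y,r)-H(y',r)|\le L|y-y'|$ for all $y,y',r$, then $u$ is the unique continuous solution of (1.1).*

*Proof.* a) Let $\omega(h)=\sup_x|g(x+h)-g(x)|$. Given $\varepsilon>0$, choose $C$ with $\omega(h)\le\varepsilon+C|h|$. The function $u(t,x+h)+\omega(h)$ is a supersolution, so

$$u(t,x)\le u(t,x+h)+\omega(h).\tag{4.1}$$

Suppose that $r_0=u(t_0,x_0)$ is finite, and put

$$\phi=r_0+2\varepsilon+\sqrt{\varepsilon^2+C^2|x-x_0|^2}+(t-t_0)\max_{|p|\le C}|H(p,r_0)|.$$

Then $\phi_t+H(D\phi,\phi)\ge0$ for $t\ge t_0$, and $\phi>u$ at $t=t_0$. The function equal to $u$ for $t\le t_0$ and to $\min(u,\phi)$ for $t>t_0$ is a supersolution, because a test function touching it from below at time $t_0$ also touches $u$. Hence $u\le\phi$ for $t\ge t_0$.

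Taking $t_0=0$ shows that $u$ is finite. For general $t_0$ we get $\limsup_{t\downarrow t_0}u(t,x_0)\le r_0$. If $t_0>0$, then (3.5) with $m=r_0+1$, together with (4.1), gives

$$u(t_0-\tau,x_0)\le r_0+\rho\tau+\varepsilon+CM\tau$$

for small $\tau$. So $u$ is u.s.c. in $t$, hence in $(t,x)$ by (4.1). We conclude by Theorem 4.1.

b) Fix $x_0$ and $\varepsilon>0$. Choose $\eta>0$ and a nondecreasing $C^1$ function $\beta$, equal to $g(x_0)+\varepsilon$ on $[0,\eta]$, with $g(x)\le\beta(|x-x_0|)$. Then

$$\beta\big(\sqrt{\eta^2+|x-x_0|^2}+Lt\big)+t\,|H(0,g(x_0))|$$

is a supersolution. Hence $u$ is locally bounded and $u^*(0,\cdot)\le g$.

It remains to prove that $w\le u$ for every real u.s.c. function $w$ which is a subsolution on $Q$ and satisfies $w(0,\cdot)\le g$. Indeed, this applies both to $u^*$ and to any continuous solution. We recall the classical argument ([7]). Let

$$\zeta=\sqrt{1+|x|^2}+(L+1)t,\qquad U=\{t\ge0,\ \zeta<b\},\qquad\theta=\delta/(b-\zeta).$$

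If $w>u$ somewhere, then $w-u-\theta$ has a positive maximum on the bounded set $U$ for suitable $b,\delta>0$. This maximum is attained only where $t>0$. Maximize

$$w(t,x)-u(s,\xi)-\theta(t,x)-k\big(|t-s|^2+|x-\xi|^2\big)$$

over $U\times\bar U$. As $k\to\infty$ the maximizers cluster at pairs $(z,z)$, with $z$ a maximizer of $w-u-\theta$. For large $k$ they are therefore interior, and $w(t,x)>u(s,\xi)$. Subtracting the two viscosity inequalities gives $\theta_t\le L|D\theta|$, which is false. □

Let $\Phi^0$ and $u^0$ be defined as $\Phi$ and $u$, but using only *deterministic* plans, those whose probability space is a single point. In such a plan $Y$ is constant. Clearly $u^0\le u$. The next statement shows that Theorem 4.1 contains the known formulas ([1], [4], [13]) for finite continuous p.h. Hamiltonians and quasiconvex data.

**Corollary 4.3.** *If $H$ is p.h. in $y$, then $u(t,\cdot)=u^0(t,\cdot)=(g^c+tH)^\gamma$, and $u$ is quasiconvex in $(t,x)$. If $H$ is sublinear in $y$, then*

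$$u(t,x)=\inf_z H^\gamma(z)\vee g(x-tz),\tag{4.2}$$

*and this is a continuous solution whenever $g$ is real-valued and continuous.*

*Proof.* Here $\Omega=\{\rho>0\}$ and $K(y,r,\rho)=H(y,r)$. Fix $t>0$ and let $f=(g^c+tH)^\gamma$. For $r<r'$, the deterministic plan in which $R$ goes affinely from $r$ to $r'$ costs at most $g^c(y,r')+tH(y,r')$. Hence $f\le u^0(t,\cdot)$.

If $r>f(x)$, then $\langle x,\cdot\rangle\le g^c(\cdot,r)+tH(\cdot,r)$. A plan issued from $(y,r)$ has $R\ge r$. By Jensen's inequality, its cost is at least

$$\frac1t\int_0^t\mathbb E\big[g^c(Y_s,r)+tH(Y_s,r)\big]ds\ge\langle x,y\rangle.$$

Hence $u(t,\cdot)\le f$. The set $\{u\le r\}$ is now described by the inequalities $\langle x,y\rangle-tH(y,r')\le g^c(y,r')$ for all $y$ and all $r'>r$. So it is convex in $(t,x)$.

In the sublinear case, (F3) shows that the conjugate of $H^\gamma(\cdot/t)$ is $tH$, and (F4) gives (4.2). Since $H$ is finite, all the sets $\{H^\gamma<r\}$ are nonempty, so (4.2) also holds at $t=0$. For real continuous $g$, the right-hand side is u.s.c. and less than $+\infty$. We conclude by Theorem 4.1. □

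**Remark 4.4.** For $u_t+\sqrt{|Du|}=0$, the Hamiltonian is not convex, and for $n\ge1$ it is neither concave nor p.h. Formula (3.3) reads

$$\Phi(t,y,r)=\inf\ \mathbb E\Big[g^c(Y_t,R_t)+\int_0^t\frac{|Y_s|}{4\dot R_s}\,ds\Big],\qquad\dot R>0.$$

Corollary 5.4 below shows that, for $n\ge2$, constant martingales do not suffice here.

## 5. Deterministic dual formulas

We say that the deterministic formula is *exact* for $H$ if $u^0=u$ for every l.s.c. quasiconvex $g:\mathbb R^n\to\,]-\infty,+\infty]$. Corollary 4.3 gives one such case. A second one corresponds to the Lax formula.

**Proposition 5.1.** *If $H$ is concave in $y$, the deterministic formula is exact.*

*Proof.* We have $K(y,r,\rho)=\sup_{q>0}q\,(H(y/q,r)-\rho)$, and the function under the supremum is concave in $(y,q)$. So $K$ is concave in $y$. If a plan issued from $(y,r)$ has cost $J<\langle x,y\rangle$, the conditional Jensen inequality gives

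$$\mathbb E\Big[g^c(Y_t,R_t)+\int_0^tK(Y_t,R_s,\dot R_s)\,ds\Big]\le J<\mathbb E\langle x,Y_t\rangle.$$

At some point $\omega$ the bracket is less than $\langle x,Y_t(\omega)\rangle$. It is the cost of a deterministic plan issued from $(Y_t(\omega),r)$. Thus $u^0(t,x)\ge r$. □

For the converse we need an elementary property of nonconcave functions.

**Lemma 5.2.** *Let $k$ be continuous and not concave on an interval, and let $c>0$. There are $s_1<s_2$ in this interval and an affine function $\ell$ such that $F=k-\ell$ is nonnegative on $[s_1,s_2]$ and*

$$F(s_1)=0,\qquad0<F(s_2)<c,\qquad\inf_{s_1<s<s_2}\frac{F(s)}{s-s_1}=0.$$

*Proof.* Subtracting an affine function, we may assume that $k(a)=k(b)=0>k(e)$ with $a<e<b$. Let $s_1$ minimize $k(s)+\mu s$ on $[a,b]$. Then $s_1\to a$ as $\mu\to+\infty$. For large $\mu$ we thus have $s_1<e$, and the slope $P(s)=(k(s)-k(s_1))/(s-s_1)$ satisfies $P(e)<P(b)$. Also $P\ge-\mu$ on $]s_1,b]$.

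Let $\ell$ agree with $k$ at $s_1$ and have slope $\inf_{]s_1,b]}P$. Then $F\ge0$ on $[s_1,b]$ and $F(b)>0$. Choose $s_2$ to the right of the last zero of $F$ in $[s_1,b]$, so close to it that $F(s_2)<c$. The quotient $F(s)/(s-s_1)$ has infimum $0$ on $]s_1,b]$ and a positive minimum on $[s_2,b]$. The result follows. □

**Theorem 5.3.** *Let $n\ge2$, let $H$ be as in Theorem 4.1, and assume that the deterministic formula is exact. Then, for every $r_0\in\mathbb R$ and $p\ne0$, the function $H(\cdot,r_0)$ is affine on $\{\lambda p:\lambda\ge1\}$ or concave in a neighbourhood of $p$.*

*Proof.* Write $H_0=H(\cdot,r_0)$, $c_0=H_0(0)$ and $K_0(y,\rho)=K(y,r_0,\rho)$.

*Step 1.* Let $\rho>c_0$ and $c>0$. Let $B$ be an open ball, not containing $0$, such that

$$K_0(y,\rho)\ge\inf K_0(y,\cdot)+c\qquad(y\in B).\tag{5.1}$$

We claim that $K_0(\cdot,\rho)$ is concave on $B$.

Otherwise it fails to be concave on a segment of $B$. The line containing this segment misses $0$, because $K_0$ is p.h. Lemma 5.2 then gives linearly independent vectors $y_1,y_2\in B$ and a point $x\in\mathbb R^n$ with the following properties. The function $F=K_0(\cdot,\rho)-\langle x,\cdot\rangle$ is nonnegative on the convex cone $\Gamma$ generated by $y_1,y_2$. Moreover, with $z_\theta=(1-\theta)y_1+\theta y_2$,

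$$F(y_1)=0,\qquad0<F(y_2)<c,\qquad\inf_{0<\theta<1}F(z_\theta)/\theta=0.$$

By (5.1) there is $\delta>0$ with $K_0(y_2,\rho+\delta)=\langle x,y_2\rangle>\inf K_0(y_2,\cdot)$. A convex nonincreasing function decreases strictly as long as it exceeds its infimum. Hence

$$\kappa:=\langle x,y_2\rangle-K_0(y_2,\rho+2\delta)>0.$$

Fix $\theta\in\,]0,1[$ with $F(z_\theta)<\theta\kappa$.

For $t>0$ put $r_1=r_0+t|c_0|$, and consider the l.s.c. quasiconvex function

$$g(\xi)=\begin{cases}r_0&\text{if }\langle\xi,y_1\rangle\le0\text{ and }\langle\xi,y_2\rangle\le0,\\ r_1+t\rho&\text{if }\langle\xi,y_1\rangle>0\text{ and }\langle\xi,y_2\rangle\le0,\\ r_1+t(\rho+\delta)&\text{if }\langle\xi,y_2\rangle>0.\end{cases}$$

For $r'>r_0$, the value $g^c(y,r')$ is $0$ in the following three cases and $+\infty$ otherwise:

* $y\in\Gamma$ and $r'\le r_1+t\rho$;
* $y\in\mathbb R_+y_2$ and $r'\le r_1+t(\rho+\delta)$;
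* $y=0$.

Take a deterministic plan of duration $t$ issued from $(y,r)$, with $r>r_1$. As long as $R\ge r_0$ we have $\dot R>c_0$, so $R>r_0$ on $[0,t]$. By Lemma 3.1 and Jensen's inequality, the cost is at least

$$g^c(y,R_t)+tK_0\big(y,(R_t-r)/t\big).$$

In the first case above, $(R_t-r)/t<\rho$. In the second, $(R_t-r)/t<\rho+\delta$. In all three the cost is therefore at least $\langle tx,y\rangle$. It follows that $u^0(t,tx)\le r_1$.

Now let $\varepsilon>0$, and consider the following plan issued from $(z_\theta,r_1+t\varepsilon)$. Up to time $t/2$ we take $Y=z_\theta$ and $\dot R=\rho-\varepsilon$. Afterwards,

$$(Y,\dot R)=\begin{cases}(y_1,\ \rho-\varepsilon)&\text{with probability }1-\theta,\\ (y_2,\ \rho+2\delta-\varepsilon)&\text{with probability }\theta.\end{cases}$$

The constraint $(R,\dot R)\in\Omega$ holds for small $t$ and $\varepsilon$, and $g^c(Y_t,R_t)=0$ on both branches. As $(t,\varepsilon)\to(0,0)$, the cost divided by $t$ tends to

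$$\tfrac12\big[K_0(z_\theta,\rho)+(1-\theta)K_0(y_1,\rho)+\theta K_0(y_2,\rho+2\delta)\big]=\langle x,z_\theta\rangle+\tfrac12\big(F(z_\theta)-\theta\kappa\big).$$

This is less than $\langle x,z_\theta\rangle$. For small $t$ and $\varepsilon$ we obtain $u(t,tx)\ge r_1+t\varepsilon>u^0(t,tx)$. This contradicts exactness and proves the claim.

*Step 2.* Let $N$ be the open set of those $p\ne0$ for which $H_0$ is not affine on $\{\lambda p:\lambda\ge1\}$. Fix $p\in N$. Let $a$ be the right derivative of $\lambda\mapsto H_0(\lambda p)$ at $1$, and put $\rho_*=H_0(p)-a\ge c_0$. For $\rho>\rho_*$ we have $H_0(p)-\rho\le K_0(p,\rho)\le a$. Thus $K_0(p,\rho)\to a$ as $\rho\downarrow\rho_*$.

Since $p\in N$, the function $\lambda\mapsto H_0(\lambda p)$ has an affine majorant of slope less than $a$. Hence $K_0(p,\bar\rho)<a$ for some $\bar\rho$. Choose $\rho_1>\rho_*$ with $K_0(p,\rho_1)>K_0(p,\bar\rho)$. By continuity and monotonicity, there are $c>0$ and a ball $B$ about $p$ such that (5.1) holds for all $\rho\in\,]\rho_*,\rho_1]$. By Step 1,

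$$\inf_{\rho_*<\rho\le\rho_1}\big(\rho+K_0(\cdot,\rho)\big)$$

is a concave majorant of $H_0$ on $B$, and it equals $H_0$ at $p$. So at every point of $N$, the function $H_0$ is locally touched from above by an affine function.

This implies concavity on every segment contained in $N$. Indeed, suppose that $H_0$ minus one of its chords has a negative minimum, and consider the first point where it is attained. The affine majorant of this difference at that point must have slope zero. The difference is then constant nearby, a contradiction. □

**Corollary 5.4.** *Let $n\ge2$ and let $H$ be as in Theorem 4.1.*

*a) Assume that no $H(\cdot,r)$ is affine on a half-line $\{\lambda p:\lambda\ge1\}$ with $p\ne0$. Then the deterministic formula is exact iff $H$ is concave in $y$.*

*b) Assume that $H(0,\cdot)=0$ and that $H$ is real-analytic on $(\mathbb R^n\setminus\{0\})\times\mathbb R$. Then the deterministic formula is exact iff $H$ is concave in $y$ or p.h. in $y$.*

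*Proof.* Sufficiency follows from Corollary 4.3 and Proposition 5.1. Assume exactness.

In case a), Theorem 5.3 shows that $H(\cdot,r)$ is concave on every segment missing $0$. Since $n\ge2$, it is concave on $\mathbb R^n$ by continuity.

In case b), consider $\Delta(p,r)=2H(2p,r)-H(p,r)-H(3p,r)$, which is analytic on the connected set $\{p\ne0\}$. If $\Delta$ vanishes identically, radial concavity makes $H(\cdot,r)$ affine on every segment $[p,3p]$, hence p.h. Otherwise $\{\Delta\ne0\}$ is dense. By Theorem 5.3 we have $D_y^2H\le0$ on this set, hence for all $p\ne0$. We conclude as in a). □

## 6. Necessity of radial concavity

By (F2), any formula of the type $u(t,\cdot)=\varphi_t^\gamma$ produces functions which are quasiconvex in $x$. The next proposition therefore shows that the class of Hamiltonians in Theorem 4.1 cannot be enlarged when $n\ge2$. It also shows that the joint quasiconvexity obtained in [13] is confined to the homogeneous case.

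**Proposition 6.1.** *Let $n\ge2$, and let $H$ be continuous and nondecreasing in $r$.*

*a) If $H$ is not radially concave, there is a bounded Lipschitz quasiconvex $g$ such that every continuous solution $w$ of (1.1) fails to be quasiconvex in $x$ for all small $t>0$.*

*b) If $H$ is not p.h. in $y$, there is a bounded Lipschitz quasiconvex $g$ for which no continuous solution is quasiconvex in $(t,x)$.*

*Proof.* Let $w$ be a continuous solution, and suppose that $g$ is $C^1$ near $x_0$. With $h=H(Dg(x_0),g(x_0))$, we first check that

$$w(t,x_0+tz)=g(x_0)+t\big(\langle z,Dg(x_0)\rangle-h\big)+o(t)\qquad(z\in\mathbb R^n).\tag{6.1}$$

Given $\varepsilon>0$, the function $\phi=g(x)+|x-x_0|^2+t(\varepsilon-h)$ satisfies $\phi_t+H(D\phi,\phi)>0$ on a small cylinder $[0,\tau]\times\bar B(x_0,\eta)$. After decreasing $\tau$, we have $w\le\phi$ on its base and its lateral boundary. The subsolution inequality excludes a positive maximum of $w-\phi-\delta/(\tau-t)$ for any $\delta>0$. Hence $w\le\phi$ in the cylinder. The symmetric lower bound gives (6.1).

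Fix $r$ and a unit vector, which we take to be $e_2$. Put $G(q)=qH(e_2/q,r)$ for $q>0$. Then $G$ is concave iff $\lambda\mapsto H(\lambda e_2,r)$ is concave on $[0,+\infty[$, and $G$ is constant iff that function is linear. For $q_0>0$ let

$$g(x)=r+\min\big(1,\max(-1,\ x_2/x_1,\ 3-8x_1/q_0)\big)\quad\text{if }x_1>0,$$

and $g(x)=r+1$ otherwise. This function is bounded and Lipschitz. Its nontrivial lower level sets are intersections of two half-spaces, so it is quasiconvex. It equals $r+x_2/x_1$ near $qe_1$ for $q\ge q_0$. By (6.1), for such $q$ and all $\zeta\in\mathbb R$,

$$w(t,qe_1+t\zeta e_2)=r+t\,\frac{\zeta-G(q)}q+o(t).\tag{6.2}$$

a) Choose $r$, $e_2$ and $0<q_0<q_1$ with $2G(\bar q)<G(q_0)+G(q_1)$, where $\bar q=(q_0+q_1)/2$. Take $\zeta_i<G(q_i)$, $i=0,1$, with $\zeta_0+\zeta_1>2G(\bar q)$. For small $t$, (6.2) gives $w(t,\cdot)<r$ at the two points $q_ie_1+t\zeta_ie_2$, and $w(t,\cdot)>r$ at their midpoint.

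b) Choose $r$, $e_2$ and $q_0$ so that $G$ is not constant on $]q_0,+\infty[$. Suppose that $w$ is quasiconvex on $Q$, hence on $\bar Q$ by continuity. Let $q,q'>q_0$ and $\zeta<G(q')$. For small $t$ we have $w\le r$ at $(0,qe_1)$ and at $(2t,q'e_1+2t\zeta e_2)$, hence at their midpoint. By (6.2), $\zeta\le G((q+q')/2)$. Therefore $G(q')\le G((q+q')/2)$ for all $q,q'>q_0$. This makes $G$ locally constant on $]q_0,+\infty[$, a contradiction. □

## References

[1] O. Alvarez, E.N. Barron, H. Ishii: Hopf-Lax formulas for semicontinuous data, *Indiana Univ. Math. J.*, **48**, 1999, 993–1035.

[2] M. Bardi, L.C. Evans: On Hopf's formulas for solutions of Hamilton-Jacobi equations, *Nonlinear Anal.*, **8**, 1984, 1373–1381.

[3] E.N. Barron, R. Jensen, W. Liu: Hopf-Lax-type formula for $u_t+H(u,Du)=0$, *J. Differential Equations*, **126**, 1996, 48–61.

[4] E.N. Barron, R. Jensen, W. Liu: Hopf-Lax formula for $u_t+H(u,Du)=0$, II, *Comm. Partial Differential Equations*, **22**, 1997, 1141–1160.

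[5] P. Cardaliaguet, C. Rainer: On a continuous-time game with incomplete information, *Math. Oper. Res.*, **34**, 2009, 769–794.

[6] H.-B. Chen, J.-C. Mourrat: On Hamilton-Jacobi equations and perceptron models, arXiv:2611.20870, 2026.

[7] M.G. Crandall, P.-L. Lions: Viscosity solutions of Hamilton-Jacobi equations, *Trans. Amer. Math. Soc.*, **277**, 1983, 1–42.

[8] L.C. Evans, P.E. Souganidis: Differential games and representation formulas for solutions of Hamilton-Jacobi-Isaacs equations, *Indiana Univ. Math. J.*, **33**, 1984, 773–797.

[9] H. Ishii: Perron's method for Hamilton-Jacobi equations, *Duke Math. J.*, **55**, 1987, 369–384.

[10] T. Kagaya, Q. Liu, H. Mitake: Quasiconvexity preserving property for fully nonlinear nonlocal parabolic equations, arXiv:2205.00863, 2022.

[11] J.-P. Penot, M. Volle: Duality methods for the study of Hamilton-Jacobi equations, *ESAIM Proc.*, **17**, 2007, 96–142.

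[12] V. Roos: Non-existence of global characteristics for viscosity solutions, arXiv:1807.01038, 2018.

[13] M. Volle: Duality for the level sum of quasiconvex functions and applications, *ESAIM Control Optim. Calc. Var.*, **3**, 1998, 329–343.
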